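# Averaged constant-step-size SGD learns Gaussian multi-index models from $\tilde O(d^{k/2})$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a hidden subspace of $\mathbb R^d$ from Gaussian inputs whose labels depend only on their projection onto that subspace. For a model with generative leap exponent $k$, dedicated tensor methods use about $d^{k/2}$ samples, which is optimal among low-degree algorithms, whereas the known guarantees for stochastic gradient descent (SGD) require about $d^{k-1}$. We close this gap, up to logarithmic factors, for every multi-index model with $k\geqslant3$. The algorithm is multi-pass SGD on a *single neuron*, with a *constant step-size* and with no smoothing or injected noise. Its iterates stay nearly orthogonal to the hidden subspace, but the covariance between gradients and iterates, *averaged* along the trajectory, reveals it. For binary labels, one run recovers all directions of the first leap. This includes parities, where the signal comes entirely from the non-Gaussianity of the SGD noise. For general models, $O(\log d)$ runs on relabeled data recover the whole subspace without knowledge of the link function.

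## 1 Introduction

A predictor trained on high-dimensional data has to discover the few features that matter. In practice this is done by stochastic gradient descent (SGD), with many passes over the data. A basic theoretical question is whether SGD needs more observations for this task than algorithms designed for it.

We study this question in Gaussian multi-index models. The input is $x\sim\mathcal N(0,I_d)$, and the label depends on $x$ only through $U^\top x$, where $U$ has a fixed number $r$ of orthonormal columns. The difficulty of estimating the span of $U$ is governed by an integer $k$, the *generative leap exponent* [3]. When $k\geqslant 3$, spectral methods built on Hermite or harmonic tensors succeed with about $d^{k/2}$ samples, and low-degree lower bounds match this exponent [3, 4].

The guarantees for SGD are weaker. Single-pass analyses require about $d^{k-1}$ samples, with an exponent $k$ that may exceed the generative one [5, 6]. Reusing samples or enlarging the step-size can lower the exponent [7, 8, 9], but this has not been shown to turn $k-1$ into $k/2$. Exact asymptotics for multi-pass SGD concern sample sizes proportional to $d$ [10]. Deeper networks can imitate tensor methods when the target is close to a polynomial [11].

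For *single-index* models ($r=1$), the rate $d^{k/2}$ has been reached by smoothing the loss [12], by perturbing the weights [13], and by averaging Langevin dynamics [14]. Wei, Damian and Lee [14] conjecture that the sampling noise of SGD can replace the injected noise. However, smoothing and Langevin averaging work by computing a partial trace of a Hermite tensor [12, 14, 15]. When $r>1$, all partial traces may vanish, as they do for parities [3]. To our knowledge, it was open whether SGD can reach $d^{k/2}$ for such models.

We start from an idea of Bach and Moulines [1] for least-squares regression. With a constant step-size, SGD is a Markov chain that never converges, yet its time averages can be statistically optimal. Their proof replaces a random operator by its expectation and then repeats the replacement on the remainder. We apply both the algorithmic idea and the expansion to a non-convex problem with data reuse. In Section 2, we show that one run of SGD on one neuron finds the first leap of any binary model from $\tilde O(d^{k/2})$ samples. In Section 3, we recover the full subspace of an arbitrary model at the same rate. Section 4 gives examples.

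## 2 Constant-step-size SGD on a single neuron

In this section, labels are binary. We write $h_j$ for the orthonormal Hermite polynomials. The symmetric tensors $H_j$ are defined by $\langle H_j(x),a^{\otimes j}\rangle=h_j(\langle a,x\rangle)$ for unit vectors $a$. The letter $u$ always denotes a standard normal variable.

### 2.1 Convergence of time averages

Our assumptions are as follows.

- **(A1)** $x\sim\mathcal N(0,I_d)$, $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $s=U^\top x$. The label $y\in\{0,1\}$ satisfies $b:=\mathbb P(y=1)\geqslant b_0>0$, and $(s,y)$ is independent of $x-Us$. We let $T_j=\mathbb E[yH_j(s)]$.

- **(A2)** The data $z_1,\dots,z_n$ are independent copies of $z=(x,y)$.

- **(A3)** The activation $\sigma$ has *order* $k\geqslant1$: its Hermite coefficients satisfy $\sigma_1=\dots=\sigma_{k-1}=0$ and $\sigma_k\neq0$. Its derivative $q=\sigma'$ is bounded, Lipschitz and almost everywhere non-zero, and $\mathbb E\,q(u)^k\neq0$.

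- **(A4)** Let $g_z(\theta)=y\,q(\langle\theta,x\rangle)\,(x-\langle\theta,x\rangle\theta)$ be the negative gradient, on the unit sphere, of the loss $-y\sigma(\langle\theta,x\rangle)$. From any unit vector $\theta_0$, with independent uniform indices $i_t\in\{1,\dots,n\}$, we run
$$\theta_t=\Phi_{z_{i_t}}(\theta_{t-1}),\qquad \Phi_z(\theta)=\frac{\theta+\gamma g_z(\theta)}{\|\theta+\gamma g_z(\theta)\|},\qquad \gamma=\frac{\alpha}{\sqrt d},\tag{1}$$
where $\alpha>0$ is a constant. With $g_t=g_{z_{i_t}}(\theta_{t-1})$, we form the averages
$$\bar\theta=\frac1N\sum_{t=1}^N\theta_{t-1},\qquad \bar g=\frac1N\sum_{t=1}^N g_t,\qquad \hat C=\frac1N\sum_{t=1}^N g_t(\theta_{t-1}-\bar\theta)^\top.$$

- **(A5)** $d^{\max(k,3)/2}\leqslant n\leqslant d^K$ for some constant $K$, and $N\geqslant dn^2$.

**Discussion of assumptions.** Recursion (1) is the usual spherical SGD with batch size one [5, 14]. The averages depend only on the iterates, since $\gamma g_t=\theta_t/\langle\theta_t,\theta_{t-1}\rangle-\theta_{t-1}$.

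Activations satisfying **(A3)** exist for every $k$. Take $q(u)=h_{k-1}(\sqrt{1+\lambda}\,u)e^{-\lambda u^2/2}$ with $\lambda>0$ small. A change of variables shows that $q$ is orthogonal to all polynomials of degree less than $k-1$, but not to $h_{k-1}$. As $\lambda\to0$, $\mathbb E\,q(u)^k$ tends to $\mathbb E\,h_{k-1}(u)^k$. This is positive by Wick's formula, because the complete graph on $k$ vertices is $(k-1)$-regular.

We compare (1) with the *population chain*, which applies $\Phi_z$ with a fresh observation at each step. It is a Feller chain on a compact space, so it has a stationary law $\pi$. By averaging, we may take $\pi$ invariant under the orthogonal maps that fix the columns of $U$. Let $T=T_k$, and let $T[a]\in\mathbb R^r$ be its contraction with $k-1$ copies of $a$. For $\theta\sim\pi$, we define
$$\xi_d=\sqrt d\,U^\top\theta,\qquad S_d=k\sigma_k\,\mathbb E\big[T[\xi_d]\,(\xi_d-\mathbb E\xi_d)^\top\big]\in\mathbb R^{r\times r}.$$

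**Theorem 1.** *Assume **(A1-5)**. There is a constant $C$, depending only on $r,k,\sigma,b_0,K$ and on a compact subset of $(0,\infty)$ containing $\alpha$, such that the following holds for $d\geqslant C$ with probability at least $1-(\log d)^{-2}$. If $k\geqslant2$, then*
$$\big\|d^{k/2}\hat C-US_dU^\top\big\|\leqslant(\log d)^C\sqrt{d^{k/2}/n}+C/\sqrt d .\tag{2}$$
*If $k=1$, then $\|\bar g-\sigma_1UT_1\|\leqslant(\log d)^C\sqrt{d/n}+C/\sqrt d$. In both cases, $\frac1N\sum_{t=1}^N\|U^\top\theta_{t-1}\|^2\leqslant(\log d)^C/d$.*

The norm in (2) is the operator norm. The last bound says that a typical iterate is hardly better than a random guess, so averaging is essential.

**Proof technique.** Given the data, (1) has only $n$ possible moves from each point, and every observation is reused many times. We never show that this chain mixes. Instead, we expand its transition operator around that of the population chain. This is the scheme of [1, 2], applied to transition operators as in the perturbation theory of Markov chains [16]. Each further order gains a factor $\sqrt{d/n}$, uniformly over the sphere and up to logarithms. The proof is in Appendix A.

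**Initial conditions.** No warm start or burn-in is needed. The bound also holds for arbitrarily large $N$, so no early stopping is needed.

### 2.2 Recovery of the hidden directions

We now compute the signal $S_d$. Let $\phi=\arctan(\alpha q(u))$ and
$$\beta(\alpha)=\frac{\mathbb E\sin^k\phi}{1-\mathbb E\cos^k\phi}.$$
Let $T_{(1)}$ be the $r\times r^{k-1}$ unfolding of $T$, and let $\mathcal E\subset\mathbb R^r$ be its range. We need one more assumption.

- **(A6)** $T_1=\dots=T_{k-1}=0$ and $T_k\neq0$.

In the language of [3], $k$ is then the exponent of the first leap, and $\mathcal E$ is the subspace that this leap reveals.

**Proposition 1.** *Assume **(A1)** and **(A3)**, with $k\geqslant2$ and $\alpha$ fixed. Suppose that as $d\to\infty$, the law of $(s,y)$ converges weakly to a law satisfying **(A6)**. Then, with $T$ and $b$ computed under the limit law,*
$$S_d\longrightarrow S=k\sigma_k\Big(\mathbb E\big[T[s]s^\top\big]+\frac{\sqrt{k!}\,\beta(\alpha)}{b}\,T_{(1)}T_{(1)}^\top\Big).\tag{3}$$
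*The range of $S$ is $\mathcal E$ for all $\alpha$ outside a set with no accumulation point in $(0,\infty)$.*

**Theorem 2.** *Assume **(A1-6)**, with $k\geqslant3$, a law of $(s,y)$ that does not depend on $d$, and $\alpha$ outside the exceptional set of Proposition 1. There is a constant $C'$ such that the following holds if $n\geqslant d^{k/2}(\log d)^{C'}$. The projector $\hat\Pi$ onto the top $\dim\mathcal E$ left singular vectors of $\hat C$ satisfies $\|\hat\Pi-\Pi_{U\mathcal E}\|\to0$ in probability, where $\Pi_{U\mathcal E}$ is the projector onto $U\mathcal E$.*

**Role of the large step-size.** The first term of (3) is a partial trace of $T$. It is what isotropic noise would produce, and it is the signal used in [14] for even $k$.

The second term is specific to SGD. With $\gamma=\alpha/\sqrt d$, a single observation turns the iterate by a constant angle. The iterate is therefore a combination of a few recent observations, and its law inherits their $k$-th cumulant, which is proportional to $T$. The next gradient contracts this cumulant with a second copy of $T$. The result is the matrix $T_{(1)}T_{(1)}^\top$ of tensor unfolding [17], which [3] estimates with a purpose-built U-statistic. Since $\beta(\alpha)$ is of order $\alpha^{k-2}$ for small $\alpha$, this term disappears in the diffusion limit.

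## 3 Beyond one leap: general multi-index models

In general, labels are not binary, and some directions become visible only once others are known. We now assume the following.

- **(B1)** $x$, $U$ and $s$ are as in **(A1)**. The label $Y$ is real-valued. The pair $(s,Y)$ is independent of $x-Us$, and its law does not depend on $d$.

- **(B2)** There is an integer $k_*\geqslant3$ with the following property. For every proper subspace $V$ of $\mathbb R^r$, there is $j\in\{1,\dots,k_*\}$ such that $\mathbb E[H_j(s_{V^\perp})\mid Y,s_V]$ is not almost surely zero. Here $s_V$ and $s_{V^\perp}$ are the components of $s$ in $V$ and $V^\perp$.

Assumption **(B2)** holds exactly when the generative leap exponent of [3] is at most $k_*$ (see Appendix C.1). The link function need not have any regularity.

**Relabeling.** As in [3, 18], we treat the coordinates already found as part of the label. For $\ell\in\{0,\dots,r-1\}$, consider all pairs $(\psi,\alpha)$, where $\alpha\in[1,2]$ is rational and
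$$\psi(t)=\tfrac12+\tfrac14\cos(\langle w,t\rangle+w_0),\qquad t\in\mathbb R^{1+\ell},$$
with $w$ and $w_0$ rational. We list these pairs once and for all, in such a way that $\|w\|\leqslant j$ for the $j$-th pair. We also fix one activation of each order $k\leqslant k_*$.

**Procedure.** Start with an empty matrix $\hat V$. At stage $\ell=0,\dots,r-1$, draw $n$ new observations and proceed as follows.

1. Project the inputs onto the orthogonal complement of $\hat V$, which has dimension $d-\ell$.
2. For each of the first $\lceil\log d\rceil$ pairs $(\psi,\alpha)$ and each $k\leqslant k_*$, draw labels $y_i\sim\mathrm{Bernoulli}(\psi(Y_i,\hat V^\top x_i))$ and run (1) for $dn^2$ steps. Record $M=(d-\ell)^{k/2}\hat C$ if $k\geqslant2$, and $M=\bar g$ if $k=1$.
3. Select the $M$ of largest norm, and append its top left singular vector to $\hat V$.

**Theorem 3.** *Assume **(B1-2)**. There is a constant $C''$, depending only on $r$, $k_*$ and the activations, such that the procedure with $n=\lceil d^{k_*/2}(\log d)^{C''}\rceil$ satisfies*
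$$\mathbb P\big(\|\hat V\hat V^\top-UU^\top\|\leqslant1/\log d\big)\longrightarrow1\qquad\text{as }d\to\infty.$$

The procedure uses $rn$ observations and $O(\log d)$ runs of SGD. It needs to know only $r$ and $k_*$.

**Optimality of bounds.** If the generative leap exponent equals $k_*$ and $n=O(d^{k_*/2-\varepsilon})$, polynomials of degree $O(\log^2d)$ cannot even detect the hardest leap [3]. The exponent in Theorem 3 is thus optimal in the low-degree framework. We make no such claim for running time, since each run takes $\tilde O(d^{k_*+1})$ steps.

## 4 Examples

**Gaussian parity.** Let $r=k\geqslant3$ and $y=1\{s_1\cdots s_k>0\}$. Then **(A6)** holds. The only non-zero entries of $T$ have distinct indices, and they equal $(\mathbb E|u|)^k/(2\sqrt{k!})$. The first term of (3) vanishes, and
$$S=\tfrac12\sigma_k\sqrt{k!}\,(\mathbb E|u|)^{2k}\beta(\alpha)\,I_k .$$
Hence, for any small enough constant $\alpha$, one run on one neuron finds all $k$ directions from $\tilde O(d^{k/2})$ samples.

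Isotropic averaging has no signal at all for this model. Let $\Gamma=\mathbb Eg_z$, and let $R_j$ be the reflection that flips $s_j$, so that $\Gamma(R_j\theta)=-R_j\Gamma(\theta)$. For uniform $\theta$, the matrix $A=\mathbb E[\Gamma(\theta)\theta^\top]$ thus satisfies $A=-R_jAR_j$ for every $j\leqslant k$. Since $k\geqslant3$, this forces $A=0$. In the same way, $\mathbb E\,\Gamma(\theta)=0$. These two quantities are the population signals of the estimators in [14].

**Nested parities.** Let $Y=2\cdot1\{s_1s_2s_3>0\}+1\{s_1s_4s_5s_6>0\}$. Initially, the last three directions appear only at order four. They appear at order three once the first three are known. Thus $k_*=3$, and Theorem 3 recovers all six directions from $\tilde O(d^{3/2})$ samples.

## 5 Conclusion

We have shown that time averages of constant-step-size SGD reach the generative leap threshold, up to logarithmic factors, whenever the leap exponent is at least three. Several questions remain: (a) whether the spectral read-out can be replaced by the training of a second layer; (b) whether the plain moments of the iterates used in [14], for which we prove no recovery guarantee, can replace $\hat C$ when $r>1$; (c) whether the number of steps can be reduced to $d^{k-1}$; and (d) whether the analysis extends to non-Gaussian inputs.

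---

# Appendix

**Notations.** The constants $C,c>0$ may change from line to line and have the dependence stated in Theorem 1. The dimension $d$ is large, and $A\lesssim B$ means $A\leqslant(\log d)^CB$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|_F^p)^{1/p}$. For a function $\varphi$ on the sphere, $\|\varphi\|_\infty$ and $\mathrm{Lip}(\varphi)$ refer to the Frobenius norm, and $\nu(\varphi)=\int\varphi\,d\nu$.

We use two standard properties of Hermite tensors:
$$\mathbb E\langle H_j(x),A\rangle^2\leqslant\|A\|_F^2,\qquad \mathbb E\big[\langle H_j(x),\otimes_l a_l\rangle\mid s\big]=\langle H_j(s),\otimes_l U^\top a_l\rangle.\tag{4}$$

We also use two published inequalities. For independent centered $d\times d$ random matrices $X_i$, [19, Theorem I] gives
$$\mathbb E\Big\|\sum_iX_i\Big\|\leqslant C\log d\,\Big(\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|+\mathbb E\max_i\|X_i\|^2\Big)^{1/2}.\tag{5}$$
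For an integrable matrix-valued kernel $H$ and an independent copy $(z_j')$ of the data, [20, Theorem 3.1.1] gives
$$\mathbb E\Big\|\sum_{i\neq j}H(z_i,z_j)\Big\|\leqslant C\,\mathbb E\Big\|\sum_{i\neq j}H(z_i,z_j')\Big\|.\tag{6}$$

## A Proof of Theorem 1

We write a unit vector as $\theta=Um+\sqrt{1-\|m\|^2}\,\omega$, where $\omega$ is a unit vector orthogonal to $U$. We let $v=\langle\theta,x\rangle$ and $\rho=(1+\gamma^2\|g_z(\theta)\|^2)^{1/2}$, so that $\Phi_z(\theta)=(\theta+\gamma g_z(\theta))/\rho$. The transition operators are
$$K_z\varphi=\varphi\circ\Phi_z,\qquad P=\mathbb EK_z,\qquad P_n=\frac1n\sum_{i=1}^nK_{z_i},\qquad \Delta=P_n-P.$$

**Consequences of assumptions.** Normalization is 1-Lipschitz outside the unit ball, so **(A3)** gives
$$\|g_z\|_\infty\leqslant C\|x\|,\qquad \mathrm{Lip}(g_z)+\mathrm{Lip}(\Phi_z)\leqslant C(1+\|x\|^2).\tag{7}$$
The mean gradient $\Gamma=\mathbb Eg_z$ satisfies $\|\Gamma\|_\infty\leqslant C$, as is seen by testing against unit vectors.

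For any $\theta$, the variable $v$ is standard normal. Hence the event $\{y=1,\ |q(v)|\geqslant c,\ \|x-v\theta\|^2\geqslant d/2\}$ has probability at least $b_0/2$ when $c$ is small. There is therefore a constant $\kappa>0$ such that
$$\mathbb E[\rho^{-p}]\leqslant\mathbb E[\rho^{-1}]\leqslant1-\kappa\qquad\text{for all }\theta\text{ and all }p\geqslant1.\tag{8}$$

For standard normal variables $v,v'$ with correlation $\varrho$, let $\Psi(\varrho)=\mathbb E[q(v)q(v')]$ and $\tilde\Psi(\varrho)=\mathbb E[vq(v)\,v'q(v')]$. The Hermite expansion of $q$ starts at degree $k-1$, that of $vq(v)$ starts at degree at least $k-2$, and $q'$ is bounded. Mehler's formula then gives
$$|\Psi(\varrho)|\leqslant C|\varrho|^{k-1},\qquad\text{and, if }k\geqslant2,\qquad|\Psi'(\varrho)|+|\tilde\Psi(\varrho)|\leqslant C|\varrho|^{k-2}.\tag{9}$$

### A.1 Two main lemmas

The first lemma concerns the population chain. The second bounds the terms of the expansion.

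**Lemma 1.** *(i) Under $\pi$, $\|m\|_p\leqslant Cp^{3/2}/\sqrt d$ for all $p\geqslant1$.*

*(ii) For $t\leqslant d^{1/5}$ and any Lipschitz $\varphi$, $\|P^t\varphi-\pi(\varphi)\|_\infty\leqslant Cd^2e^{-ct}\,\mathrm{Lip}(\varphi)$.*

**Proof.** One step maps $m$ to
$$m^+=\rho^{-1}\big(m+\gamma\,yq(v)(s-vm)\big),\tag{10}$$
so $\|m^+\|\leqslant\|m\|/\rho+C\gamma(\|s\|+|v|)$. Along the population chain, from any starting point, we thus have $\|m_t\|\leqslant X_t+X_t'$, where
$$X_t=\prod_{l\leqslant t}\rho_l^{-1},\qquad X_t'=C\gamma\sum_{j\leqslant t}(\|s_j\|+|v_j|)\prod_{j<l\leqslant t}\rho_l^{-1}.$$
Successive conditioning and (8) give $\mathbb EX_t^p\leqslant(1-\kappa)^t$ and
$$\|X_t'\|_p\leqslant C\gamma\sqrt p\sum_{j\geqslant0}(1-\kappa)^{j/p}\leqslant C\gamma p^{3/2}.$$
Starting from $\pi$ and letting $t\to\infty$ proves (i). We also apply Markov's inequality, with $p=1$ for $X_t$ and $p=d^{1/4}$ for $X_t'$. For any fixed $\varepsilon\in(0,1/2)$ and large $d$, this gives
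$$\mathbb P(\|m_t\|>\varepsilon)\leqslant(2/\varepsilon)(1-\kappa)^t+e^{-d^{1/4}}.\tag{11}$$

For (ii), take two points $\theta,\theta'$ with coordinates $(m,\omega)$ and $(m',\omega')$, both in the band $\{\|m\|\leqslant\varepsilon\}$. Let $\delta=\|m-m'\|$ and $D=\|\theta-\theta'\|$. Let $Q$ be a rotation that maps $\omega$ to $\omega'$ and acts only in a plane orthogonal to $U$ containing both. Let $\Pi$ be the projector onto this plane, so that $\|(Q-I)a\|=\|\omega-\omega'\|\,\|\Pi a\|$ for all $a$.

We update $\theta$ with $(x,y)$, and $\theta'$ with $(Qx,y)$, which has the same law. The new points are $\Phi_z(\theta)$ and $Q\Phi_z(\theta^\circ)$. Here $\theta^\circ=Q^{-1}\theta'$ has coordinates $(m',\omega)$, so $\|\theta-\theta^\circ\|\leqslant2\delta$.

Let $Z=1+\|s\|+|\langle\omega,x\rangle|$. Replacing $\theta$ by $\theta^\circ$ changes $v$ by at most $2Z\delta$. It therefore changes $yq(v)(s-vm)$ by at most $CZ^2\delta$, and $1/\rho$ by at most $C\gamma Z\|x\|\delta$. By (10),
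$$\delta^+\leqslant\delta\big[\rho^{-1}+C\gamma Z^2+C(\varepsilon+\gamma Z)\gamma Z\|x\|\big].$$
The bracket has mean at most $1-\kappa+C\varepsilon+C/\sqrt d$. We fix $\varepsilon$ small enough that $\mathbb E\delta^+\leqslant(1-\kappa/2)\delta$.

Next,
$$D^+\leqslant\|\Phi_z(\theta^\circ)-\Phi_z(\theta)\|+\|\omega-\omega'\|\,\|\Pi\Phi_z(\theta)\|.$$
We have $\|\omega-\omega'\|\leqslant D/\sqrt{1-\varepsilon^2}$ and $\|\Pi\Phi_z(\theta)\|\leqslant\rho^{-1}+C\gamma(\|\Pi x\|+|v|)$. With (7) and (8), and for small $\varepsilon$, this gives $\mathbb ED^+\leqslant Cd\,\delta+(1-\kappa/2)D$. Hence $D+d^2\delta$ contracts in expectation by a factor $1-\kappa/4$.

We now run two population chains, one from $\theta$ and one from $\pi$, and use this coupling whenever both are in the band. By (11), the probability that one of them is outside the band at some time between $\lfloor t/2\rfloor$ and $t$ is at most $C(1-\kappa)^{t/2}+Cte^{-d^{1/4}}$. For $t\leqslant d^{1/5}$, this is at most $Ce^{-ct}$. On the complementary event the contraction applies throughout, so $\mathbb ED_t\leqslant Cd^2e^{-ct}$. This proves (ii). ∎

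**Moments of $\pi$.** Under $\pi$, the vector $\omega$ is uniform and independent of $m$. Let $\bar m=\pi(m)$ and $\tilde\theta=\theta-U\bar m$, which is centered. Let $\theta,\theta'$ be independent with law $\pi$, and let $\varrho=\langle\theta,\theta'\rangle$ and $\zeta=\langle\omega,\omega'\rangle$. Then $|\varrho-\zeta|\leqslant2(\|m\|^2+\|m'\|^2)$. For each fixed $p$, Lemma 1(i) gives
$$\|\pi(\theta\theta^\top)\|+\|\pi(\tilde\theta\tilde\theta^\top)\|+\|\varrho-\zeta\|_p\leqslant\frac Cd,\qquad\|\varrho\|_p+\|\zeta\|_p+\|\langle\tilde\theta,\tilde\theta'\rangle\|_p\leqslant\frac C{\sqrt d}.\tag{12}$$

**Lemma 2.** *Let $H(z_1,\dots,z_j)$ take values in a Euclidean space. Assume that it has mean zero in each argument when the others are fixed, and that its norm is at most $w(z_1)$. Then, for even $p$ with $jp\leqslant n$,*
$$\Big\|n^{-j}\sum_{i_1,\dots,i_j}H(z_{i_1},\dots,z_{i_j})\Big\|_p\leqslant\|w(z)\|_p\,(2jp/n)^{j/2},$$
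*where the sum includes repeated indices.*

**Proof.** Write the $p$-th power of the norm as a product of $p/2$ inner products, and expand it over the $n^{jp}$ tuples of indices. A term has mean zero if some index occurs exactly once. Every other term involves at most $h=jp/2$ distinct indices, and its mean is at most $\mathbb Ew^p$ by Hölder's inequality. There are at most $\binom nhh^{2h}\leqslant(enh)^h$ such tuples. The $p$-th moment is therefore at most $(eh/n)^h\,\mathbb Ew^p$. ∎

### A.2 Proof principle

Let $f_z$ be a vector- or matrix-valued function on the sphere. Let $F=\mathbb Ef_z$ and $F_n=\frac1n\sum_if_{z_i}$, and assume that
$$\|f_z\|_\infty\leqslant C(1+\|x\|),\qquad\mathrm{Lip}(f_z)\leqslant C(1+\|x\|^2),\qquad\|F\|_\infty\leqslant C.\tag{13}$$
This holds for the four functions that we need: $\theta$, $\|m\|^2$, $g_z(\theta)$ and $g_z(\theta)\tilde\theta^\top$.

Let $\tau=\lceil\log^2d\rceil$, and define
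$$\lambda_z=\frac1\tau\sum_{t<\tau}\pi K_zP^t,\qquad\nu_z=\lambda_z-\pi,\qquad\hat\nu=\frac1n\sum_{i=1}^n\nu_{z_i}.$$
The probability measure $\lambda_z$ describes the stationary population chain shortly after it has used the observation $z$. Stationarity gives $\mathbb E\lambda_z=\pi$. By independence and Jensen's inequality, it follows that
$$\mathbb E\|\hat\nu(F)\|_F^2\leqslant\pi(\|F\|_F^2)/n.\tag{14}$$

**Lemma 3.** *Under (13),*
$$\mathbb E\Big\|\frac1N\sum_{t=1}^Nf_{z_{i_t}}(\theta_{t-1})-\pi(F_n)-\tau\,\hat\nu(F_n)\Big\|_F\lesssim\frac1n.$$

**Proof.** Let $\mu$ be the empirical measure of $\theta_0,\dots,\theta_{N-1}$. Given the data, the time average differs from $\mu(F_n)$ by an average of martingale differences, whose $L^2$ norm is at most $C\sqrt{d/N}\leqslant C/n$. Moreover, for any bounded $\varphi$ determined by the data,
$$N\mu\big((I-P_n)\varphi\big)=\varphi(\theta_0)-\varphi(\theta_N)+\sum_{t=1}^N\big[\varphi(\theta_t)-P_n\varphi(\theta_{t-1})\big].$$
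The conditional $L^2$ norm of $\mu((I-P_n)\varphi)$ is therefore at most $3\|\varphi\|_\infty/\sqrt N$.

*Recursion.* Let $A_j=\sum_{t<\tau^j}P^t$, $\varphi_0=F_n$ and $\varphi_j=\Delta A_j\varphi_{j-1}$. Since $I=P^{\tau^j}+(I-P_n)A_j+\Delta A_j$, we have
$$\mu(\varphi_{j-1})=\pi(\varphi_{j-1})+\mu(\varphi_j)+\mu\big((I-P_n)A_j\varphi_{j-1}\big)+\mu\big(P^{\tau^j}\varphi_{j-1}-\pi(\varphi_{j-1})\big).$$
We use this identity for $j=1,\dots,8$. As $\mathbb E\|A_j\varphi_{j-1}\|_\infty\lesssim\sqrt d$, the third term has expected norm $\lesssim\sqrt{d/N}\leqslant1/n$.

By (7), $P$ multiplies Lipschitz constants by at most $Cd$, and $\Delta$ by at most $C(d+\frac1n\sum_i\|x_i\|^2)$. Hence
$$\mathbb E\,\mathrm{Lip}(\varphi_j)\leqslant\exp(C\tau^j\log d),\qquad0\leqslant j\leqslant8.\tag{15}$$
By Lemma 1(ii), the fourth term has expected norm at most $Cd^2\exp(-c\tau^j+C\tau^{j-1}\log d)$. This is smaller than any negative power of $d$. Summing over $j$, we get
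$$\mathbb E\Big\|\mu(F_n)-\sum_{j=0}^7\pi(\varphi_j)\Big\|_F\lesssim\frac1n+\mathbb E\|\varphi_8\|_\infty .$$
The first two terms of the sum are $\pi(\varphi_0)=\pi(F_n)$ and $\pi(\varphi_1)=\tau\hat\nu(F_n)$.

*Higher orders.* Write $F_n=F+(F_n-F)$. Then $\varphi_j(\theta)$ is the sum of two averages of the form in Lemma 2, with kernels
$$(K_{z_j}-P)A_j\cdots(K_{z_1}-P)A_1F(\theta)\quad\text{and}\quad(K_{z_j}-P)A_j\cdots(K_{z_1}-P)A_1(f_{z_0}-F)(\theta).$$
By linearity, both kernels have mean zero in each argument. They have $j$ and $j+1$ arguments, and their norms are $\lesssim1$ and $\lesssim1+\|x_0\|$ respectively. The same holds after integrating over $\pi$. For $j\geqslant2$, Lemma 2 with $p=2$ thus gives $\|\pi(\varphi_j)\|_2\lesssim n^{-1}+\sqrt d\,n^{-3/2}\lesssim1/n$.

*Remainder.* Take a net of the sphere with radius $e^{-\tau^9}$ and at most $e^p$ points, where $p=2d\tau^9$. By (15), the expected discretization error for $\varphi_8$ is at most $1/n$. The expected maximum over the net is at most $e\sup_\theta\|\varphi_8(\theta)\|_p$, which is $\lesssim\sqrt d\,(d/n)^4$ by Lemma 2. Since $d\leqslant n^{2/3}$, we have $\sqrt d\,(d/n)^4\leqslant1/n$. ∎

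### A.3 Signal

By (4), $\mathbb E[y\sigma(\langle\theta,x\rangle)]=L(m)$, where $L(m)=\sum_j\sigma_j\langle T_j,m^{\otimes j}\rangle$ and $\|T_j\|_F\leqslant1$. For $\|m\|\leqslant1/2$, we differentiate on the sphere and get $\Gamma(\theta)=U\nabla L(m)-\langle m,\nabla L(m)\rangle\theta$. Since $\Gamma$ is bounded elsewhere, it follows that for all $\theta$,
$$\big\|\Gamma(\theta)-k\sigma_kU\,T[m]\big\|\leqslant C\|m\|^k,\qquad\|\Gamma(\theta)\|\leqslant C\|m\|^{k-1}.\tag{16}$$
We multiply by $\tilde\theta^\top$ and integrate. By the Cauchy–Schwarz inequality, Lemma 1(i) and (12), the error term contributes at most $Cd^{-(k+1)/2}$ in operator norm. In the main term, the component of $\tilde\theta$ along $\omega$ averages to zero. Thus
$$\big\|d^{k/2}\pi(\Gamma\tilde\theta^\top)-US_dU^\top\big\|\leqslant C/\sqrt d.\tag{17}$$

### A.4 Noise process

In this subsection, $k\geqslant2$ and $f_z(\theta)=g_z(\theta)\tilde\theta^\top$, so that $F=\Gamma\tilde\theta^\top$. Let
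$$\eta=n^{-1/2}d^{-k/4},\qquad\chi=\max\big(1,d^{(3-k)/4}\big).$$
Assumption **(A5)** gives $\chi/n\leqslant\eta$. By (14) and (16), $\mathbb E\|\hat\nu(F)\|\leqslant Cn^{-1/2}d^{-(k-1)/2}\leqslant C\eta$. It remains to bound $\pi(F_n-F)$ and $\hat\nu(F_n-F)$ in operator norm.

**Fixed measures.** Let $\nu$ be a deterministic signed measure with total variation at most 2. Then $\nu(f_z)=y\,[x\,a_\nu(x)^\top-B_\nu(x)]$, where
$$a_\nu(x)=\int q(v)\,\tilde\theta\,d\nu(\theta),\qquad B_\nu(x)=\int vq(v)\,\theta\tilde\theta^\top d\nu(\theta).$$
We also define
$$W_\nu=\mathbb E\big[a_\nu(x)a_\nu(x)^\top\big]=\iint\Psi(\langle\theta,\theta'\rangle)\,\tilde\theta\tilde\theta'^\top d\nu\,d\nu,\qquad R_\nu^2=\mathbb E\max_i\|x_i\|^2\|a_\nu(x_i)\|^2 .$$

Note that $\|a_\nu\|\leqslant C$. Truncating at $\|x\|^2\leqslant4d$ gives $\|\mathbb E[\|x\|^2a_\nu a_\nu^\top]\|\leqslant4d\|W_\nu\|+1/n$. For a unit vector $e$, truncating at $|\langle e,x\rangle|\leqslant\log d$ gives
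$$\mathbb E\big[\|a_\nu\|^2\langle e,x\rangle^2\big]\leqslant(\log d)^2\operatorname{tr}W_\nu+1/n\lesssim d\|W_\nu\|+1/n.$$
We apply (5) to the centered terms $yx\,a_\nu^\top$, and a second-moment bound in Frobenius norm to the terms $yB_\nu$. This gives
$$\mathbb E\|\nu(F_n-F)\|\lesssim\Big(\frac{d\|W_\nu\|}n\Big)^{1/2}+\Big(\frac{\mathbb E\|B_\nu(x)\|_F^2}n\Big)^{1/2}+\frac{1+R_\nu}n.\tag{18}$$

**First order.** Take $\nu=\pi$. By (12), $\|a_\pi(x)\|\leqslant C/\sqrt d$ for all $x$, so $R_\pi\leqslant C$. By (9) and (12),
$$\mathbb E\|B_\pi(x)\|_F^2=\mathbb E\big[\tilde\Psi(\varrho)\,\varrho\,\langle\tilde\theta,\tilde\theta'\rangle\big]\leqslant Cd^{-k/2},\qquad\operatorname{tr}W_\pi=\mathbb E\big[\Psi(\varrho)\langle\tilde\theta,\tilde\theta'\rangle\big]\leqslant Cd^{-k/2}.$$
By the invariance of $\pi$, the positive semi-definite matrix $W_\pi$ is block diagonal. On the orthogonal complement of $U$, it is a multiple of the identity, with norm at most $\operatorname{tr}W_\pi/(d-r)$. For the other block, we use that $\zeta$ is independent of $(m,m')$:
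$$U^\top W_\pi U=\mathbb E\big[(\Psi(\varrho)-\Psi(\zeta))(m-\bar m)(m'-\bar m)^\top\big].$$
By (9) and (12), this has norm at most $Cd^{-(k-2)/2}\cdot d^{-1}\cdot d^{-1}$. Hence $\|W_\pi\|\leqslant Cd^{-k/2-1}$, and (18) gives $\mathbb E\|\pi(F_n-F)\|\lesssim\eta$.

**Second order: diagonal terms.** We have $\hat\nu(F_n-F)=n^{-2}\sum_{i,j}H(z_i,z_j)$, where $H(z,z')=\nu_z(f_{z'}-F)$. This kernel has mean zero in each argument, and $\|H(z,z')\|_F\leqslant C(1+\|x'\|)$.

The terms $i=j$ account for an observation being reused shortly after it has moved the iterate. Their mean is $\mathbb EH(z,z)=\mathbb E\lambda_z(f_z)-\pi(F)$. For unit vectors $e,e'$, we use $\mathbb E\lambda_z=\pi$, the Cauchy–Schwarz inequality and (12) to get
$$\big|e^\top\mathbb E\lambda_z(f_z)e'\big|\leqslant C\,\mathbb E\int\big(|\langle e,x\rangle|+\|x\|\,|\langle e,\theta\rangle|\big)d\lambda_z(\theta)\leqslant C.$$
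The diagonal part thus has a mean of norm at most $C/n$. Its fluctuations have $L^2$ norm at most $C\sqrt d\,n^{-3/2}\leqslant C/n$.

**Second order: off-diagonal terms.** We decouple with (6), and then add back the independent centered terms $H(z_i,z_i')$ at a cost $C\sqrt d\,n^{-3/2}$. We are left with $\hat\nu(F_n'-F)$, where $F_n'$ is built from the independent copy of the data. We apply (18) conditionally on $\hat\nu$, and bound the expectations of its three terms.

First, for fixed $x'$, the vector $a_{\hat\nu}(x')$ is an average of $n$ independent centered bounded vectors. Lemma 2, with $j=1$ and $p$ of order $\log n$, gives $\mathbb ER_{\hat\nu}^2\lesssim d/n\leqslant1$.

Second, since $x'$ is independent of $z$, we have $\mathbb E\|B_{\hat\nu}(x')\|_F^2=\frac1n\mathbb E\|B_{\nu_z}(x')\|_F^2\leqslant C/n$.

Third, $W_{\hat\nu}=n^{-2}\sum_{i,l}G(z_i,z_l)$, where
$$G(z,z')=\iint\Psi(\langle\theta,\theta'\rangle)\,\tilde\theta\tilde\theta'^\top d\nu_z(\theta)\,d\nu_{z'}(\theta')$$
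has mean zero in each argument. For independent $z,z'$, Jensen's inequality gives $\mathbb E\|G(z,z')\|_F^2\leqslant C\,\mathbb E\Psi(\varrho)^2\leqslant Cd^{-(k-1)}$. By orthogonality, the terms $i\neq l$ contribute at most $Cd^{-(k-1)/2}/n$ to $\mathbb E\|W_{\hat\nu}\|$.

For the terms $i=l$, the Cauchy–Schwarz inequality gives
$$0\preccurlyeq G(z,z)=W_{\nu_z}\preccurlyeq C(\lambda_z+\pi)(\tilde\theta\tilde\theta^\top).$$
So $\|G(z,z)\|\leqslant C$, while $\mathbb EG(z,z)$ and $\mathbb E[G(z,z)^2]$ have norm at most $C/d$. By (5) and $n\geqslant d$, we get $\mathbb E\|\frac1n\sum_iG(z_i,z_i)\|\lesssim1/d$.

Altogether, $d\,\mathbb E\|W_{\hat\nu}\|\lesssim\chi^2/n$. Therefore $\mathbb E\|\hat\nu(F_n-F)\|\lesssim\chi/n\leqslant\eta$.

### A.5 Final bound

For $k\geqslant2$, Lemma 3 and Section A.4 give
$$\mathbb E\Big\|\frac1N\sum_{t=1}^Ng_t\tilde\theta_{t-1}^\top-\pi(\Gamma\tilde\theta^\top)\Big\|\lesssim\eta.\tag{19}$$

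For any $k\geqslant1$, Lemma 3 and (14), applied to the functions $\theta$ and $\|m\|^2$, give
$$\mathbb E\|\bar\theta-U\bar m\|\lesssim n^{-1/2},\qquad\mathbb E\,\frac1N\sum_{t=1}^N\|U^\top\theta_{t-1}\|^2\lesssim\frac1d.\tag{20}$$

Finally, take $f_z=g_z$. Truncating at $\|x\|^2\leqslant4d$ gives $\mathbb E\|\pi(g_z)\|^2\leqslant C(d\,\mathbb E\Psi(\varrho)+1)\leqslant C\chi^2$, so $\|\pi(F_n-F)\|_2\leqslant C\chi/\sqrt n$. By (14) and Lemma 2, $\|\hat\nu(F_n)\|_2\leqslant C/\sqrt n+C\sqrt d/n$. Lemma 3 then gives
$$\mathbb E\|\bar g-\pi(\Gamma)\|\lesssim\chi/\sqrt n.\tag{21}$$

By Markov's inequality, the bounds (19)–(21) hold without expectations with probability at least $1-(\log d)^{-2}$, for a larger power of $\log d$. For $k=1$, the theorem follows from (16), (20) and (21). For $k\geqslant2$, we write
$$\hat C=\frac1N\sum_{t=1}^Ng_t\tilde\theta_{t-1}^\top-\bar g\,(\bar\theta-U\bar m)^\top.$$
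By (16), (20) and (21), the last term has norm $\lesssim(d^{-(k-1)/2}+\chi/\sqrt n)/\sqrt n\leqslant2\eta$. We multiply by $d^{k/2}$ and use (17) and (19) to obtain (2). ∎

## B Proofs of Proposition 1 and Theorem 2

**Limit of the stationary law.** By Lemma 1(i), each moment of $\xi_d$ is bounded uniformly in $d$. Let $\xi$ be the weak limit of a subsequence. Apply (10) with $\theta\sim\pi$ and an independent $z$. The variable $u=\langle\omega,x\rangle$ is standard normal and independent of $(\xi_d,s,y)$. Moreover, $v-u\to0$ and $\rho^2-1-\alpha^2y\,q(u)^2\to0$ in probability. Stationarity thus gives the identity in law
$$\xi\ \overset{\mathrm{law}}{=}\ \xi\cos(y\phi)+s\sin(y\phi),\tag{22}$$
where $\xi$, $(s,y)$ and $\phi=\arctan(\alpha q(u))$ are independent. All moments converge along the subsequence.

**Moments of the limit.** Let $\mathrm{He}_j=\sqrt{j!}\,h_j$, and recall the addition formula
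$$\mathrm{He}_j(a\cos t+a'\sin t)=\sum_{l=0}^j\binom jl\cos^{j-l}t\,\sin^lt\ \mathrm{He}_{j-l}(a)\,\mathrm{He}_l(a').$$
We apply it to the projection of (22) on a unit vector $e$, and take expectations. Since $y\in\{0,1\}$, each term with $l\geqslant1$ contains the factor $\mathbb E[y\,\mathrm{He}_l(\langle e,s\rangle)]$, which vanishes for $l<k$ by **(A6)**. For $1\leqslant j\leqslant k$, we obtain
$$b\,(1-\mathbb E\cos^j\phi)\,\mathbb EH_j(\xi)=(\mathbb E\sin^j\phi)\,T_j .$$
So $\xi$ has the same moments as $s$ up to order $k-1$. In particular, it is centered. At order $k$,
$$\mathbb E\xi^{\otimes k}=\mathbb Es^{\otimes k}+\frac{\sqrt{k!}\,\beta(\alpha)}b\,T.$$
Contracting with $T$ over $k-1$ indices gives (3). The limit does not depend on the subsequence.

**Range of $S$.** By Stein's identity, the matrix $\mathbb E[T[s]s^\top]$ is symmetric, and its range lies in $\mathcal E$. The matrix $T_{(1)}T_{(1)}^\top$ is positive definite on $\mathcal E$. The determinant of $S$ restricted to $\mathcal E$ is therefore a non-zero polynomial in $\beta(\alpha)$.

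The function $\beta$ is analytic on $(0,\infty)$. Indeed, its denominator is positive there, and $\alpha\mapsto(1+\alpha^2q(u)^2)^{-1/2}$ is holomorphic and bounded by one on $\{\operatorname{Re}\alpha>|\operatorname{Im}\alpha|\}$. As $\alpha\to0$,
$$\beta(\alpha)\sim\frac{2\,\mathbb Eq(u)^k}{k\,\mathbb Eq(u)^2}\,\alpha^{k-2}.$$
For $k\geqslant3$, $\beta$ is thus not constant, and the determinant has isolated zeros in $\alpha$. For $k=2$, we have $\beta=1$ and $S=2\sigma_2T\,\mathbb E[ss^\top\mid y=1]$. The last factor is invertible, since $s$ has a density given $y=1$. This proves Proposition 1.

**Putting things together.** Take $C'=2C+2$, with $C$ from Theorem 1. Then $\|d^{k/2}\hat C-USU^\top\|\to0$ in probability. The matrix $USU^\top$ has range $U\mathcal E$, and its non-zero singular values do not depend on $d$. Theorem 2 follows from the Davis–Kahan theorem applied to $d^k\hat C\hat C^\top$. ∎

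## C Proof of Theorem 3

### C.1 Assumption (B2) and the generative leap

Let $k(V)$ be the least $j\geqslant1$ for which $\mathbb E[H_j(s_{V^\perp})\mid Y,s_V]$ is non-zero. In [3], one starts from $V_0=\{0\}$. One obtains $V_{i+1}$ by adding to $V_i$ the ranges of the unfoldings of this conditional tensor, for $V=V_i$ and $j=k(V_i)$. The process ends at $\mathbb R^r$, and the generative leap exponent is $\max_ik(V_i)$. We check that it equals $\max_Vk(V)$.

Given a proper subspace $V$, take $i$ with $V_i\subset V$ and $V_{i+1}\not\subset V$. Choose an orthonormal basis adapted to $V_i\subset V$. The conditional tensor of step $i$ has a non-zero entry with $l\geqslant1$ indices in $V^\perp$. This entry is the conditional expectation, given $(Y,s_{V_i})$, of a polynomial in $s_V$ times an entry of $H_l(s_{V^\perp})$. By the tower property, $k(V)\leqslant l\leqslant k(V_i)$.

### C.2 Analysis of one stage

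Fix a stage $\ell$ and condition on $\hat V\in\mathbb R^{d\times\ell}$. Let $\varepsilon_\ell=\|(I-UU^\top)\hat V\|$, and assume that $\varepsilon_\ell\leqslant1/\log d$. In the rest of the proof, constants may also depend on the law of $(s,Y)$, except for $C''$.

Let $W\in\mathbb R^{d\times r}$ have orthonormal columns that are orthogonal to $\hat V$ and whose span contains that of $(I-\hat V\hat V^\top)U$. Every run of the stage satisfies **(A1-5)** in dimension $d-\ell$, with $W$ in place of $U$, $b_0=1/4$ and $\alpha\in[1,2]$. The constant of Theorem 1 is therefore the same for all runs and all models.

Let $M_*$ be the target of $M$ in Theorem 1, viewed in $\mathbb R^d$. For $C''$ large enough, with probability $1-O(1/\log d)$, all runs of the stage satisfy
$$\|M-M_*\|\leqslant(\log d)^{-r-1}.\tag{23}$$

**No run finds a wrong direction.** Let $a\in\mathbb R^r$ and $e\perp U$ be unit vectors, and let $e'=(I-\hat V\hat V^\top)e$. By (4), the tensor $T$ of a run satisfies
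$$\langle WT[a],e\rangle=\mathbb E\big[\psi(Y,\hat V^\top x)\,\langle H_k(x),(Wa)^{\otimes(k-1)}\otimes e'\rangle\big].$$
We replace $e'$ by $e$, and $\hat V^\top x$ by $\hat V^\top Us$. By the first part of (4), and since $\psi$ is $\lceil\log d\rceil$-Lipschitz, this changes the right-hand side by at most $C\varepsilon_\ell\log d$. After the replacement, the factor $\psi$ depends only on $(s,Y)$. The expectation is then zero by the second part of (4), because $U^\top e=0$. Since $\xi_d$ has bounded moments, we obtain
$$\|(I-UU^\top)M_*\|\leqslant C\varepsilon_\ell\log d.\tag{24}$$

**Some run finds a signal.** We claim that there is $c>0$ with the following property. For all large $d$ and all $\hat V$ with $\varepsilon_\ell\leqslant1/\log d$, the largest $\|M\|$ is at least $c$ with probability at least $1-2(\log d)^{-2}$.

Suppose that the claim is false. Then it fails along a sequence of dimensions $d\to\infty$, matrices $\hat V$ and thresholds $c_d\to0$. Passing to a subsequence, we may assume that $U^\top\hat V$ converges to a matrix $V\in\mathbb R^{r\times\ell}$. It has orthonormal columns, and $\|\hat V-UV\|\to0$. Complete it to an orthogonal matrix $[V,V_\perp]$.

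Choose $W=[W_1,W_2]$, where $W_1$ is obtained by orthonormalizing $(I-\hat V\hat V^\top)UV_\perp$. Then $\|W_1-UV_\perp\|\to0$. Since $W_2$ is orthogonal to both $\hat V$ and $W_1$, we also have $U^\top W_2\to0$. For each fixed $\psi$, the law of $(W^\top x,y)$ thus converges to the law of $((V_\perp^\top s,s'),y_\infty)$. Here $y_\infty\sim\mathrm{Bernoulli}(\psi(Y,V^\top s))$, and $s'$ is an independent standard Gaussian vector.

Take $k=k(\operatorname{span}V)\leqslant k_*$. The limit law has $T_j=0$ for $1\leqslant j<k$, whatever $\psi$ is. Suppose that it also had $T_k=0$ for every $\psi$ in our list. By continuity, $\mathbb E[e^{\mathrm i\langle w,(Y,V^\top s)\rangle}H_k(V_\perp^\top s)]$ would then vanish for all $w$. By uniqueness of the Fourier transform, this contradicts the definition of $k$.

So **(A6)** holds in the limit for some $\psi$. If $k=1$, the norm of $M_*$ has a positive limit. If $k\geqslant2$, the same is true for some rational $\alpha\in[1,2]$, by Proposition 1. This fixed pair $(\psi,\alpha)$ is eventually among the first $\lceil\log d\rceil$ in the list. Theorem 1, applied to the corresponding run, contradicts the choice of the sequence and proves the claim.

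### C.3 Final bound

The vector appended at stage $\ell$ has the form $Ma/\|M\|$, with $\|a\|=1$ and $\|M\|\geqslant c$. By (23) and (24), with probability $1-O(1/\log d)$,
$$\varepsilon_{\ell+1}\leqslant C\big(\varepsilon_\ell\log d+(\log d)^{-r-1}\big).$$
Since $\varepsilon_0=0$, induction gives $\varepsilon_\ell\leqslant C(\log d)^{\ell-r-2}\leqslant1/\log d$ for all $\ell\leqslant r$ and large $d$. At the end, $\hat V$ and $U$ have the same rank, so $\|\hat V\hat V^\top-UU^\top\|=\varepsilon_r$. ∎
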